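# Learning from Independence Maps Without Positivity: The Bramble Capacity of a Markov Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a high-order Boltzmann machine (HOBM) can be read from an undirected independence map when the distribution is positive and the independences are exact. In this paper we determine how much the map tells us without these assumptions. We call a set of configurations a bramble code if the sets on which two of its members differ are connected and touch one another. For every fixed graph with $k$-state variables, we prove that the number of samples needed to learn, to a fixed small error in total variation, the distributions that have the graph as an independence map is the size of the largest bramble code, up to a factor $O(\log^3 k)$. This number is therefore $k^{\gamma+o(1)}$ as $k$ grows, where $\gamma$ is an invariant that we name the bramble capacity. For treewidth $t\ge1$ and maximum degree $\Delta$, we prove that $\gamma$ lies between $\Omega(t/\min\{\Delta,\sqrt{\log(t+1)}\})$ and $t+1$, and that it can be less than $t+1$. For binary variables on planar graphs, the number of samples is at least exponential in $t$. The lower bounds persist for positive distributions whose independences hold up to an arbitrarily small nonzero error. We also prove that, when $k$ is unrestricted, the least order of an HOBM that approximates such distributions in Kullback–Leibler divergence is exactly $t+1$.**

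***Index Terms*— Bayesian networks, Boltzmann machines, brambles, independence maps, Markov networks, sample complexity, treewidth.**

## I. Introduction

The high-order Boltzmann machine (HOBM) models a probability distribution as the normalized exponential of a polynomial in binary units. The monomials of this polynomial form its hypergraph of connections, which has to be chosen before the weights are learned from samples.

Albizuri, d'Anjou, Graña, and Larrañaga [2] obtain the hypergraph from conditional independences supplied by an expert. Each triangulation of the Markov network gives a Bayesian network, and they prove that the intersection of the resulting hypergraphs is contained in the clique hypergraph of the Markov network. The gain over one triangulation can be very large. With $k$-state variables, a fixed graph of clique number $\omega$ and treewidth $t$ has on the order of $k^{\omega}$ clique parameters, while its best triangulation has on the order of $k^{t+1}$. On a square lattice $\omega=2$, and $t$ is the length of a side.

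This gain rests on two assumptions: the distribution is positive, and the independences are exact. Logical constraints violate the first, and an expert can seldom guarantee the second. The aim of this paper is to find what the independences alone are worth, measured by the number of samples and by the structure of the machine that they leave necessary.

Moussouris [20] showed that without positivity a Markov distribution need not factorize over the cliques. Geiger, Meek, and Sturmfels [14] described the discrepancy algebraically. Kahle, Rauh, and Sullivant [16] computed the additional components of the model for some families of graphs, and Kahle and Sullivant [17] gave a condition on the support that restores factorization. On the statistical side, minimax rates are known for Ising and Gaussian models [11]. For Lipschitz Markov densities, Vandermeulen, Tai, and Aragam [24] gave an upper bound through a parameter that is never smaller than $t+1$. For the full discrete model of a given graph, we know of no earlier determination of the exponent between the evident bounds $\omega$ and $t+1$.

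We characterize this exponent for every graph. We introduce *bramble codes*, sets of configurations on which every distribution satisfies all the independences of the graph. They clearly make learning expensive. Our central result is that nothing else does: for a fixed graph, the largest bramble code gives the dimension of the model up to a constant factor, and its sample complexity up to a factor $O(\log^3k)$ (Theorem 7). The main difficulty is that the support is unknown, so we have to bound the number of all possible supports.

We then compare the exponent $\gamma$ with the treewidth. We prove that $\gamma=\Theta(t)$ for graphs of bounded degree, and that $\gamma$ is within a factor $O(\sqrt{\log(t+1)})$ of $t$ for every graph with an edge (Theorem 11). Most of the gain of [2] is thus due to its two assumptions. Some of it is not, since $\gamma<t+1$ for a graph with eight vertices (Proposition 13). The order of the connections, however, cannot be reduced at all when $k$ is large (Theorem 15).

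The constant in Theorem 7 depends on the graph, so the exact exponent concerns a fixed graph and growing $k$. Bounds that hold for all $k\ge2$, binary variables included, are given in Theorem 12. We make no claim about running time.

Section II describes the models and the learning problem, and Section III introduces bramble codes. Section IV determines the sample complexity. Section V relates it to the chordal independence maps, and Section VI draws the consequences for the HOBM. Section VII concludes.

## II. Independence Maps Without Positivity

Let $G=(V,E)$ be an undirected graph with $N$ vertices. Each vertex $v$ carries a variable $X_v$ with $k\ge2$ states. We code each state by $\lceil\log_2k\rceil$ binary units, so a configuration $\mathbf x$ is coded by

$$n=N\lceil\log_2k\rceil$$

units. An HOBM with hypergraph $L$ is a distribution on the configurations of the form

$$P^*(\mathbf x)\propto\exp\sum_{\lambda\in L}\theta_\lambda\,a(\lambda\mid\mathbf x),$$

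where each connection $\lambda$ is a set of units and $a(\lambda\mid\mathbf x)$ is their product. Its *order* is the largest number of variables met by a connection. Every positive product of functions of at most $r$ variables is an HOBM of order at most $r$.

The graph is an *independence map*, or *I-map*, of $P$ if $X_A$ and $X_{A'}$ are independent given $X_S$ whenever $S$ separates $A$ from $A'$. We consider two classes.

1) $\mathcal M_k(G)$ is the set of all distributions, positive or not, that have $G$ as an I-map.
2) For $\delta>0$, $\mathcal M_k^\delta(G)$ is the set of *positive* distributions for which the conditional mutual information $I(X_A;X_{A'}\mid X_S)$ is at most $\delta$ for every such separation.

Two vertex sets *touch* if they intersect or an edge joins them. The *difference set* of two configurations is $D(\mathbf x,\mathbf y)=\{v:x_v\ne y_v\}$. Suppose that $D(\mathbf x,\mathbf y)=A\cup A'$, where $A$ and $A'$ do not touch. Let $\mathbf x^A$ agree with $\mathbf y$ on $A$ and with $\mathbf x$ elsewhere, and define $\mathbf x^{A'}$ likewise. We say that $\mathbf x^A,\mathbf x^{A'}$ arise from $\mathbf x,\mathbf y$ by an *exchange*. Then $P\in\mathcal M_k(G)$ if and only if

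$$P(\mathbf x)P(\mathbf y)=P(\mathbf x^A)P(\mathbf x^{A'})\tag{1}$$

for every exchange. Indeed, these equations are the vanishing $2\times2$ minors that express the separation statements involving all the variables. Every other separation statement follows from one of these by marginalization.

A set $\Omega$ of configurations is *closed* if exchanges between its members produce only members of $\Omega$. Intersections of closed sets are closed, so every set generates a smallest closed set. For closed $\Omega$, let $W(\Omega)$ be the vector space of real functions on $\Omega$ that satisfy

$$f(\mathbf x)+f(\mathbf y)=f(\mathbf x^A)+f(\mathbf x^{A'})\tag{2}$$

for every exchange within $\Omega$. By (1), $P\in\mathcal M_k(G)$ if and only if its support $\Omega$ is closed and $\ln P\in W(\Omega)$. These objects are finite versions of the topological Markov fields and Markov cocycles studied in [6].

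The *sample complexity* $m(\mathcal P,\varepsilon)$ of a class $\mathcal P$ is the least $m$ for which some estimator, given $m$ independent samples from any $P\in\mathcal P$, returns with probability at least $2/3$ a distribution within total variation distance $\varepsilon$ of $P$. We use a classical consequence of Assouad's lemma [10]. There are absolute constants $c_0,\varepsilon_0>0$ such that the class of all distributions on $B\ge2$ points has sample complexity at least $c_0B/\varepsilon^2$ for $\varepsilon\le\varepsilon_0$.

For upper bounds we use the minimum distance estimate of Yatracos [25]. A *log-linear family of rank at most $d$* consists of the distributions that have a prescribed support and whose logarithm lies in a prescribed vector space of dimension at most $d$.

*Lemma 1:* Let $\mathcal F$ be a nonempty union of at most $2^a$ log-linear families of rank at most $d$. From $O((a+nd)/\varepsilon^2)$ samples of an arbitrary distribution $P$ one can find, with probability at least $2/3$, a member of $\mathcal F$ within total variation distance $3\operatorname{dist}(P,\mathcal F)+\varepsilon$ of $P$.

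The proof, which is standard, is given in Appendix A.

## III. Bramble Codes

The *treewidth* $t$ of $G$ is the least integer such that $G$ is contained in a chordal graph whose cliques have at most $t+1$ vertices. We fix such a chordal graph $G^*$ on $V$. It has at most $N$ maximal cliques. A *bramble* is a family of nonempty connected vertex sets, any two of which touch. A vertex set *covers* a bramble if it meets all its members. We need the following result of Seymour and Thomas [23].

*Theorem 2:* Every bramble of $G$ is covered by a maximal clique of $G^*$. Some bramble of $G$ is covered by no set of at most $t$ vertices.

We call a set $C$ of configurations a *bramble code* if the sets $D(\mathbf x,\mathbf y)$, for distinct $\mathbf x,\mathbf y\in C$, form a bramble. Let $B_k(G)$ be the largest size of a bramble code with $k$ states. We define the *bramble capacity*

$$\gamma(G)=\sup_{k\ge2}\log_kB_k(G).$$

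*Proposition 3:*

1) Every distribution supported on a bramble code belongs to $\mathcal M_k(G)$.
2) If $H$ is a minor of $G$, then $B_k(H)\le B_k(G)$.
3) We have $k^\omega\le B_k(G)\le k^{t+1}$, and $\log_kB_k(G)\to\gamma(G)$ as $k\to\infty$.

*Proof:* Equation (1) is trivial if $A$ or $A'$ is empty. Otherwise $D(\mathbf x,\mathbf y)=D(\mathbf x^A,\mathbf x^{A'})$ is disconnected, so neither pair lies in the code and both sides vanish. This proves 1).

For 2), we copy the state of each vertex of $H$ to all the vertices of $G$ contracted into it, and give the deleted vertices a constant state. Difference sets remain connected and touching.

For 3), the configurations that are constant outside a clique form a bramble code. Two words of a bramble code that agree on a cover of its bramble are equal, so Theorem 2 gives the upper bound. Finally, the $r$-tuples of words of a bramble code form a code with $k^r$ states. Its difference sets are nonempty unions of members of the original bramble, and these again form a bramble. Hence

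$$B_{k^r}(G)\ge B_k(G)^r.\tag{3}$$

Since $B_k(G)$ is nondecreasing in $k$, the limit exists and equals the supremum. □

As an example, consider the cycle $1,2,3,4$. Its positive Markov distributions have $O(k^2)$ parameters. The $k^3$ configurations with $x_1=x_2$ form a bramble code, because $\{1,2\}$, $\{3\}$, and $\{4\}$ touch one another. So $\gamma=3=t+1$. More generally, a graph of treewidth $t\le3$ has the complete graph on $t+1$ vertices as a minor, and therefore $\gamma=t+1$.

## IV. Sample Complexity of an Independence Map

We will prove that the model $\mathcal M_k(G)$ is not much richer than the distributions on one bramble code. In each closed set we single out certain irreducible configurations, and show that they split into boundedly many bramble codes. They determine the probabilities once the support is known. We then use them again to count the supports.

### A. Irreducible Configurations

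A *cost* is a function $w(\mathbf x)=\sum_vw_v(x_v)$ that takes distinct values on distinct configurations. Fix a cost and a closed set $\Omega$. A *descent* of $\mathbf x\in\Omega$ is a connected set of the form $D(\mathbf x,\mathbf y)$, where $\mathbf y\in\Omega$ and $w(\mathbf y)<w(\mathbf x)$. We call $\mathbf x$ *irreducible* if its descents form a bramble, possibly empty. The notion is modeled on the standard monomials of Gröbner basis theory.

Let $R$ be the largest number of irreducible configurations, over all closed sets and all costs. Let $\kappa(G)\le2^{2^N}$ be the number of maximal brambles of $G$. This number does not depend on $k$.

*Lemma 4:* $R\le\kappa(G)B_k(G)$ and $R\le Nk^{t+1}$.

*Proof:* Let $\mathbf x,\mathbf y\in\Omega$ be distinct. Let $A$ be a connected component of $D(\mathbf x,\mathbf y)$, and let $A'$ be the rest of this set. The configurations $\mathbf x^A$ and $\mathbf x^{A'}$ lie in $\Omega$. They satisfy $D(\mathbf x,\mathbf x^A)=D(\mathbf y,\mathbf x^{A'})=A$ and

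$$w(\mathbf x^A)-w(\mathbf x)=w(\mathbf y)-w(\mathbf x^{A'})\ne0.$$

Hence *every component of $D(\mathbf x,\mathbf y)$ is a descent of $\mathbf x$ or of $\mathbf y$.*

Assign to each irreducible configuration a maximal bramble that contains its descents. If $\mathbf x$ and $\mathbf y$ receive the same bramble, all the components of $D(\mathbf x,\mathbf y)$ belong to it. Distinct components do not touch, so there is only one, and $D(\mathbf x,\mathbf y)$ belongs to the bramble. The irreducible configurations that receive a given bramble thus form a bramble code, which proves the first bound.

For the second, assign to each irreducible configuration a maximal clique of $G^*$ that covers its descents. Two distinct configurations that receive the same clique must differ on it. □

*Lemma 5:* Fix a closed set $\Omega$ and a cost.

1) A function in $W(\Omega)$ is determined by its values on the irreducible configurations. In particular, $\dim W(\Omega)\le R$.
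2) If $\Omega'$ is closed and $\Omega\setminus\Omega'$ is nonempty, the cheapest member of $\Omega\setminus\Omega'$ is irreducible in $\Omega$.

*Proof:* Suppose that $\mathbf x$ has descents $A=D(\mathbf x,\mathbf y)$ and $A'=D(\mathbf x,\mathbf y')$ that do not touch, where $\mathbf y,\mathbf y'\in\Omega$ are cheaper than $\mathbf x$. Then $D(\mathbf y,\mathbf y')=A\cup A'$. An exchange between $\mathbf y$ and $\mathbf y'$ produces $\mathbf x$ and a configuration $\mathbf z\in\Omega$ with

$$w(\mathbf z)=w(\mathbf y)+w(\mathbf y')-w(\mathbf x)<w(\mathbf x).$$

By (2), $f(\mathbf x)=f(\mathbf y)+f(\mathbf y')-f(\mathbf z)$ for $f\in W(\Omega)$, and 1) follows by induction on the cost.

If such an $\mathbf x$ were the cheapest member of $\Omega\setminus\Omega'$, then $\mathbf y$ and $\mathbf y'$ would lie in $\Omega'$. The same exchange would put $\mathbf x$ in $\Omega'$, a contradiction. This proves 2). □

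### B. The Number of Supports

Consider a minimal generating set of a closed set $\Omega$. For each generator, Lemma 5 provides an irreducible configuration, namely the cheapest one that the other generators fail to produce. This does not yet bound the number of generators, since many of them may provide the same configuration. We overcome the problem by discarding generators at random and by using a random cost with few values.

*Proposition 6:* Every closed set is generated by at most $256\,n^2R$ of its members.

*Proof:* Let $\mathbf x_1,\dots,\mathbf x_p$ be a minimal generating set of a nonempty closed set. For $T\subseteq\{1,\dots,p\}$, let $\langle T\rangle$ be the closed set generated by the $\mathbf x_j$ with $j\in T$. Let $\Omega_i$ be the closed set generated by all the $\mathbf x_j$ with $j\ne i$. For $i\in T$, put

$$F_i(T)=\langle T\rangle\setminus\Omega_i.$$

This set grows with $T$. It contains $\mathbf x_i$, by minimality.

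Give the $n$ units independent uniform weights in $\{1,\dots,4n\}$. Let $w_0(\mathbf x)$ be the total weight of the units equal to one in $\mathbf x$, an integer between $0$ and $4n^2$. The isolation lemma [21] states that on any fixed nonempty set of configurations, $w_0$ has a unique minimizer with probability at least $1-n/(4n)=3/4$.

Let $\mu_i(T)$ be the minimum of $w_0$ on $F_i(T)$. We call $j\in T\setminus\{i\}$ *pivotal* for $i$ if $\mu_i(T\setminus\{j\})>\mu_i(T)$.

Independently of the weights, choose $s$ uniformly in $\{1,\dots,p\}$, then a uniform set $T$ of size $s$, and then a uniform $i\in T$. We bound the expected number of indexes pivotal for $i$ by a backward analysis, as in the sampling lemma of [13].

Fix $i$ and $w_0$. We can generate $T$ by listing the other indexes in a random order $j_1,\dots,j_{p-1}$ and taking $T=T_s=\{i,j_1,\dots,j_{s-1}\}$. For $s\ge2$, let $\pi_s$ be the probability that $\mu_i(T_{s-1})>\mu_i(T_s)$. The sequence $\mu_i(T_s)$ is nonincreasing and can drop at most $4n^2$ times, so $\sum_s\pi_s\le4n^2$. Given $T_s$, each of its $s-1$ members other than $i$ is equally likely to be $j_{s-1}$. Therefore the expected number of pivotal indexes is

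$$\frac1p\sum_{s=2}^p(s-1)\pi_s\le4n^2.\tag{4}$$

Call $i\in T$ *good* if $w_0$ has a unique minimizer $\mathbf y_i$ on $F_i(T)$ and fewer than $16n^2$ indexes are pivotal for $i$. The first condition fails with probability at most $1/4$. So does the second, by (4) and Markov's inequality. Also, $s\le p/4$ has probability at most $1/4$. Thus, with probability at least $1/4$, the index $i$ is good and $|T|>p/4$. We can therefore fix $w_0$ and $T$ so that $T$ has at least $p/16$ good members.

Add to $w_0(\mathbf x)$ the code of $\mathbf x$, read as a binary integer and divided by $2^n$. The result is a cost that preserves the strict inequalities of $w_0$. By Lemma 5, for each good $i$ the configuration $\mathbf y_i$ is irreducible in $\langle T\rangle$ for this cost. So the $\mathbf y_i$ take at most $R$ values.

Suppose that $\mathbf y_i=\mathbf y_j$ for distinct good indexes $i$ and $j$. Then $\mathbf y_i\notin\Omega_j$, while $\langle T\setminus\{j\}\rangle\subseteq\Omega_j$. Removing $j$ thus removes the unique minimizer from $F_i(T)$, and $j$ is pivotal for $i$. Hence each value is taken by at most $16n^2$ good indexes, and $p/16\le16n^2R$. □

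### C. The Sample Complexity

There are at most $2^n$ configurations. By Proposition 6 there are at most $(2^n+1)^{256n^2R}$ closed sets. By Lemma 5, the members of $\mathcal M_k(G)$ with a given support form a log-linear family of rank at most $R$. So Lemma 1 applies to $\mathcal F=\mathcal M_k(G)$ with $a=O(n^3R)$ and $d=R$, and gives

$$m(\mathcal M_k(G),\varepsilon)=O(n^3R/\varepsilon^2).\tag{5}$$

We can now state the central result.

*Theorem 7:* There is an absolute constant $C_0$ such that, for every graph $G$, every $k\ge2$, and $0<\varepsilon\le\varepsilon_0$,

$$c_0\,\frac{B_k(G)}{\varepsilon^2}\;\le\;m(\mathcal M_k(G),\varepsilon)\;\le\;C_0\,\kappa(G)\,n^3\,\frac{B_k(G)}{\varepsilon^2}\tag{6}$$

and

$$B_k(G)\;\le\;1+\dim\mathcal M_k(G)\;\le\;\kappa(G)B_k(G).\tag{7}$$

The lower bound in (6) also holds for $\mathcal M_k^\delta(G)$, for every $\delta>0$. The upper bound holds for $\mathcal M_k^\delta(G)$ if $\delta$ is small enough in terms of $G$, $k$, and $\varepsilon$.

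*Corollary 8:* For fixed $G$ and fixed $\varepsilon\le\varepsilon_0$, the sample complexity and the dimension of $\mathcal M_k(G)$ are both $k^{\gamma(G)+o(1)}$ as $k\to\infty$.

*Proof:* The model contains all the distributions on a set of $B_k(G)$ points, which gives the lower bounds in (6) and (7). The upper bound in (6) follows from (5) and Lemma 4. The model is a finite union of exponential families of dimensions $\dim W(\Omega)-1$, so the upper bound in (7) follows from Lemmas 4 and 5.

Let $P\in\mathcal M_k(G)$, and let $P_\eta$ be its mixture with a fraction $\eta$ of the uniform distribution. Conditional mutual information is continuous, so $P_\eta\in\mathcal M_k^\delta(G)$ for all small $\eta>0$. Take an estimator for $\mathcal M_k^\delta(G)$ that uses $m$ samples. On samples of $P$ it has error at most $\varepsilon+\eta$ with probability at least $2/3-m\eta$. Letting $\eta\to0$ shows that it is also an estimator for $\mathcal M_k(G)$, so the lower bound transfers.

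By compactness, if $\delta$ is small enough, every member of $\mathcal M_k^\delta(G)$ is within $\varepsilon/6$ of $\mathcal M_k(G)$. Lemma 1, applied with $\varepsilon/2$, then gives the upper bound. The corollary follows from Proposition 3. □

## V. Relation Between the Bramble Capacity and the Chordal Independence Maps

A learner can always replace $G$ by the chordal I-map $G^*$ and fit one Bayesian network, which gives the exponent $t+1$. In Section V-A we prove that the exponent of $G$ is never much smaller. In Section V-B we show that it can be strictly smaller.

### A. Large Bramble Codes

Our codes are linear over $\mathbb F_2$. The state of each vertex is a binary vector, and the *support* of a configuration is the set of vertices with a nonzero state.

*Lemma 9:* Let $C$ be the solution space of a homogeneous linear system in which each equation involves only pairwise adjacent vertices. If the supports of any two nonzero solutions intersect, then $C$ is a bramble code.

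*Proof:* The vertices of an equation meet at most one component of the support of a solution. So the restriction of a solution to one component is again a solution. A disconnected support would thus give two nonzero solutions with disjoint supports. Hence the supports of the nonzero solutions form a bramble, and by linearity they are the difference sets. □

A set $Z\subseteq V$ is *well linked* if any two of its subsets of equal size $r$ are joined by $r$ vertex-disjoint paths. A graph of treewidth $t$ has a well-linked set of $t+1$ vertices [22], [7, Lemma 2.13]. We fix such a set $Z$ and call $A\subseteq V$ *small* if $|A\cap Z|\le|Z|/2$. We write $\partial A$ for the set of edges with exactly one end in $A$, and $\Delta$ for the maximum degree.

*Lemma 10:* There is an absolute constant $C_1$ with the following property. Let $t\ge1$ and $\rho=\min\{\Delta,\,C_1\sqrt{\log_2(t+1)}\}$. Then there are edge capacities $c_e\ge0$ such that

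$$\sum_{e\ni v}c_e\le\rho\ \text{ for every }v,\qquad\sum_{e\in\partial A}c_e\ge|A\cap Z|\ \text{ for every small }A.$$

This lemma is proved in Appendix B.

Lower bounds in terms of treewidth are usually obtained by routing paths, which loses a logarithmic factor even for bounded degree [19]. We let the vertices mix the information that they receive, as in random linear network coding [15].

*Theorem 11:* For every graph of treewidth $t\ge1$, with $\rho$ as in Lemma 10,

$$\frac{t+1}{\rho+1}\le\gamma(G)\le t+1.$$

More precisely, for every $k\ge2$,

$$\log_2B_k(G)\ge(t+1)\left\lfloor\frac{\log_2k-\Delta\log_2(8N^2)}{\rho+1}\right\rfloor.\tag{8}$$

*Proof:* By Proposition 3 it suffices to prove (8). We may assume that $G$ is connected, by passing to the component that contains $Z$. Let $s$ be the value of the floor in (8), which we may assume positive. Put

$$b=\lceil\log_2(2N^2)\rceil,\qquad\ell_e=\lceil sc_e\rceil+b.$$

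Each edge $e=uv$ carries two messages $y_{uv},y_{vu}\in\mathbb F_2^{\ell_e}$, one in each direction. The state $x_v$ consists of the incoming messages $y_{uv}$ and, if $v\in Z$, of $s$ further bits. It has at most

$$s\rho+\Delta\log_2(8N^2)+s\le\log_2k$$

bits. We choose independent uniformly random linear maps $T_{vu}$ and impose, for both directions of every edge,

$$y_{vu}=T_{vu}\,x_v.\tag{9}$$

Each equation involves only the two ends of an edge. There are $s(t+1)$ more scalar unknowns than scalar equations, so there are at least $2^{s(t+1)}$ solutions.

Let $A$ be small and nonempty. Let $\ell_{\rm in}$ and $\ell_{\rm out}$ be the sums of $\ell_e$ over the edges inside $A$ and over $\partial A$. In a solution with support $A$, the messages that enter $A$ from outside vanish, by (9). This leaves at most $2^{2\ell_{\rm in}+s|A\cap Z|}$ candidates.

For a fixed candidate with support $A$, we have $x_v\ne0$ for every $v\in A$. The vectors $T_{vu}x_v$ with $v\in A$ are therefore independent and uniform. They take the required values with probability $2^{-2\ell_{\rm in}-\ell_{\rm out}}$. By Lemma 10, the expected number of solutions with support $A$ is at most

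$$2^{s|A\cap Z|-\ell_{\rm out}}\le2^{-b|\partial A|}.$$

Since $G$ is connected, $\partial A$ is nonempty, and it determines $A$ up to complement. As $2^{-b}|E|\le1/4$, the expected number of nonzero solutions with small support is at most

$$2\big((1+2^{-b})^{|E|}-1\big)\le2(e^{1/4}-1)<1.$$

For some choice of the maps, the support of every nonzero solution thus contains more than half of $Z$. Any two such supports intersect, and Lemma 9 applies. □

For graphs of bounded degree, (8) gives $B_k(G)=k^{\Theta(t)}$ as soon as $k$ exceeds a fixed power of $N$. The next result covers binary variables.

*Theorem 12:* For every graph $H$ there is $c_H>0$ such that $B_k(G)\ge k^{c_Ht}$ for all $k\ge2$ and all graphs $G$ with no $H$ minor. There are absolute constants $c,\alpha>0$ such that $B_k(G)\ge k^{ct^\alpha}$ for all $k\ge2$ and all graphs $G$.

The proof is in Appendix B. Together with (5), (6), and Lemma 4, it shows that for binary variables on a planar graph, and fixed $\varepsilon\le\varepsilon_0$, the sample complexity lies between $2^{\Omega(t)}$ and $O(N^42^t)$. On the square lattice with $N$ sites it is $2^{\Theta(\sqrt N)}$, although the positive model has only $O(N)$ parameters.

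### B. A Markov Network Better than All Its Triangulations

We saw in Section III that $\gamma=t+1$ for $t\le3$. The equality fails at $t=4$. The Wagner graph has vertex set $\mathbb Z_8$, with $i$ adjacent to $i\pm1$ and $i+4$. Its treewidth is four [3].

*Proposition 13:* The Wagner graph has $\gamma\le14/3$.

*Proof:* Let $C$ be a bramble code. If some difference set is a single vertex, every difference set meets that vertex or one of its three neighbors, so $|C|\le k^4$.

Assume now that no difference set is a single vertex. Let $X$ be uniform on $C$, and take entropies to base $k$. Put $h=H(X)=\log_k|C|$ and

$$g(A)=h-H(X_{V\setminus A}).$$

Then $g(\{i\})=0$ for every $i$, and $g(V)=h$.

Deleting $S=\{i-1,i+2,i+4,i+5\}$ leaves the components $\{i,i+1\}$, $\{i+3\}$, and $\{i+6\}$. Two distinct words that agree on $S$ must therefore have difference set $\{i,i+1\}$. So $X_S$ determines all the variables outside $\{i,i+1\}$, and $g(\{i,i+1\})\ge h-4$.

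Entropy is submodular, so $g(A\cup A')+g(A\cap A')\ge g(A)+g(A')$. We apply this to $A=\{0,\dots,i\}$ and $A'=\{i,i+1\}$, for $i=1,\dots,6$. We obtain $h\ge7(h-4)$, that is, $h\le14/3$. □

By Theorem 7, the distributions with this I-map can be learned to fixed accuracy from $O(k^{14/3}\log^3k)$ samples, with no positivity assumption. The model of any chordal graph that contains it requires $\Omega(k^5)$ samples.

## VI. Structure of the HOBM

We return to the hypergraph of connections. The first consequence concerns its size, and holds even if the hypergraph is chosen with full knowledge of the distribution.

*Corollary 14:* Let $\mathcal P$ be $\mathcal M_k(G)$, or $\mathcal M_k^\delta(G)$ for some $\delta>0$. Suppose that every member of $\mathcal P$ is within total variation distance $\varepsilon_0/4$ of an HOBM with at most $s$ connections, of any orders. Then $s+1=\Omega(B_k(G)/n)$, with an absolute constant.

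*Proof:* The machines with at most $s$ connections form a union of at most $2^{ns}$ log-linear families of rank at most $s+1$. Lemma 1, with $\varepsilon=\varepsilon_0/4$, gives $m(\mathcal P,\varepsilon_0)=O(n(s+1))$. We compare this with the lower bound of Theorem 7. □

For the order we have an exact answer. With positivity and exact independences, the intersection hypergraph of [2] has order at most $\omega$. Once any error is allowed in the independences, and $k$ is large, the order of the best single Bayesian network is necessary. We write $\mathrm{KL}$ for the Kullback–Leibler divergence, which the learning algorithm of the HOBM minimizes. The proof combines a bramble with a parity constraint, a combination used for another purpose in [5].

*Theorem 15:* Let $G$ have treewidth $t\ge1$.

1) For all $k\ge2$ and $\delta>0$, every $P\in\mathcal M_k^\delta(G)$ satisfies $\mathrm{KL}(P\|P^*)\le N\delta$ for some HOBM $P^*$ of order at most $t+1$.
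2) For every $K$ there is $k_0$ such that, for all $k\ge k_0$ and all $\delta>0$, some $P\in\mathcal M_k^\delta(G)$ satisfies $\mathrm{KL}(P\|P^*)\ge K$ for every HOBM $P^*$ of order at most $t$.

*Proof:* Number the vertices so that the earlier neighbors $F_i$ of each vertex $i$ in $G^*$ form a complete set. Then $|F_i|\le t$, and $F_i$ separates $i$ from the other earlier vertices in $G^*$ [18], hence also in $G$. The Bayesian network $P^*=\prod_iP(x_i\mid\mathbf x_{F_i})$ is an HOBM of order at most $t+1$. By the chain rule,

$$\mathrm{KL}(P\|P^*)=\sum_iI\big(X_i;X_{\{1,\dots,i-1\}\setminus F_i}\mid X_{F_i}\big)\le N\delta.$$

For 2), take from Theorem 2 a bramble $\mathcal B$ that no $t$ vertices cover. Choose an integer $q\ge2$ with $\ln q>K$, and put $k_0=q^{|\mathcal B|}$. We map $\xi\in\mathbb Z_q^{\mathcal B}$ to the configuration whose state at $v$ is the list of the $\xi_A$ with $v\in A$. The map is injective. Its image is a bramble code, since the difference sets are unions of members of $\mathcal B$.

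Let $P_1$ be the image of the uniform distribution on $\mathbb Z_q^{\mathcal B}$, and let $P_0$ be the image of the uniform distribution on the vectors with sum zero. Then $P_0\in\mathcal M_k(G)$ and $H(P_1)-H(P_0)=\ln q$. Any set of at most $t$ vertices misses a member of $\mathcal B$, and the other coordinates of $\xi$ are independent and uniform in both cases. So $P_0$ and $P_1$ have the same marginals on all such sets.

Mix both with the same small fraction of the uniform distribution, obtaining $\tilde P_0$ and $\tilde P_1$. These marginals still agree. By continuity, we can arrange that $\tilde P_0\in\mathcal M_k^\delta(G)$ and $H(\tilde P_1)-H(\tilde P_0)\ge K$. If $P^*$ has order at most $t$, then $\ln P^*$ has the same mean under both mixtures. Therefore

$$\mathrm{KL}(\tilde P_0\|P^*)=H(\tilde P_1)-H(\tilde P_0)+\mathrm{KL}(\tilde P_1\|P^*)\ge K.\qquad\square$$

## VII. Conclusion

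We have determined what an undirected independence map is worth when positivity is not assumed, or when its independences are allowed a sufficiently small error. For a fixed graph and growing $k$, the exponent of the sample complexity is the bramble capacity. For exact independences it is also the exponent of the dimension of the model.

The bramble capacity is proportional to the treewidth for graphs of bounded degree and for graphs that exclude a fixed minor. In general it is within a factor $O(\sqrt{\log(t+1)})$ of the treewidth. Using the whole Markov network can still be better than using any one of its triangulations, as the Wagner graph shows. When the number of states is unrestricted, it does not lower the order of the HOBM.

Several questions remain open. We do not know whether $\gamma=\Omega(t)$ for all graphs, and we have no algorithm that computes $\gamma$ exactly. If the factor $\kappa(G)$ in Theorem 7 could be replaced by a polynomial in $N$, the theorem would be sharp up to such a factor for binary variables as well. Finally, we do not know whether $k^{\gamma+o(1)}$ connections, chosen according to the distribution, always suffice for an HOBM.

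## Appendix A
## The Minimum Distance Estimate

We prove Lemma 1.

*Proof:* Let $\mathcal A$ be the family of the sets $\{\mathbf x:Q(\mathbf x)>Q'(\mathbf x)\}$ with $Q,Q'\in\mathcal F$. Let $\eta$ be the largest difference, over the sets of $\mathcal A$, between the empirical frequency and the probability under $P$. The minimum distance estimate [25], [10, Ch. 6] is a member of $\mathcal F$ whose total variation distance from $P$ is at most $3\operatorname{dist}(P,\mathcal F)+2\eta+\varepsilon/2$. The last term allows for approximate minimization. By Hoeffding's inequality and a union bound, $O(\log(2|\mathcal A|)/\varepsilon^2)$ samples make $\eta\le\varepsilon/4$ with probability at least $2/3$.

It remains to bound $|\mathcal A|$. Fix the two families that contain $Q$ and $Q'$, with supports $\Omega$ and $\Omega'$. The set $\{Q>Q'\}$ is the union of $\Omega\setminus\Omega'$ and the part of $\Omega\cap\Omega'$ where $\ln Q-\ln Q'>0$. This function lies in a fixed vector space of dimension at most $2d$. The sets on which the members of such a space are positive have Vapnik–Chervonenkis dimension at most $2d$. By Sauer's lemma there are at most $(2^n+1)^{2d}$ of them [10, Ch. 4]. Hence $|\mathcal A|\le2^{2a}(2^n+1)^{2d}$. □

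## Appendix B
## Edge Capacities and Binary Codes

We first prove Lemma 10. We use the following consequence of the theorem of Arora, Rao, and Vazirani [4], in the form applied to vertex separators in [12]. There is an absolute constant $C$ such that, for any $r\ge2$ points of $\ell_1$, repetitions allowed, with distances $d(z,z')$, some real function $f$ on the points satisfies $|f(z)-f(z')|\le d(z,z')$ for all pairs and

$$\sum_{\{z,z'\}}|f(z)-f(z')|\ge\frac1{C\sqrt{\log_2r}}\sum_{\{z,z'\}}d(z,z').\tag{10}$$

*Proof:* Let $\rho^*$ be the least value of $\rho$ for which the required capacities exist. If $A$ is small, there are $|A\cap Z|$ disjoint paths from $A\cap Z$ to $Z\setminus A$. So $c_e=1$ is feasible, and $\rho^*\le\Delta$.

By linear programming duality, there are numbers $\nu_A\ge0$, indexed by the small sets, and numbers $y_v\ge0$ with $\sum_vy_v=1$, such that $\rho^*=\sum_A\nu_A|A\cap Z|$ and the $\ell_1$ distance

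$$d(u,v)=\sum_A\nu_A\,|1_A(u)-1_A(v)|$$

satisfies $d(u,v)\le y_u+y_v$ on every edge. Summing over the pairs of $Z$,

$$\sum_{\{z,z'\}}d(z,z')=\sum_A\nu_A\,|A\cap Z|\,|Z\setminus A|\ge\rho^*|Z|/2.\tag{11}$$

Take $f$ on $Z$ as in (10), and let $f_0$ be a median of its values. Let $Z_-$ and $Z_+$ be the first and the last $\lfloor|Z|/2\rfloor$ vertices of $Z$ in increasing order of $f$. They are matched by vertex-disjoint paths. The distance $d$ between the ends of a path is at most twice the sum of $y_v$ along it. Hence

$$\sum_{z\in Z}|f(z)-f_0|=\sum_{z\in Z_+}f(z)-\sum_{z\in Z_-}f(z)\le2.$$

By the triangle inequality, the left side of (10) is at most $2|Z|$. With (11) this gives $\rho^*\le4C\sqrt{\log_2(t+1)}$. □

We now prove Theorem 12. We combine an intersecting code [8] with the familiar crossover made of three exclusive-or gates. A layout of crossovers on a grid is also used in [1].

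*Proof:* Let $M$ be a uniformly random $r\times5r$ matrix over $\mathbb F_2$. For nonzero row vectors $u$ and $u'$, a given coordinate equals one in both $uM$ and $u'M$ with probability at least $1/4$. Since $4^r(3/4)^{5r}<1$, we can fix $M$ so that $uM$ and $u'M$ have a common one for all nonzero $u,u'$.

Take an $r\times5r$ array of square cells. Place a binary variable at the center of each cell and at the midpoint of each side, with adjacent cells sharing their common side. In cell $(i,j)$, call these variables $x_C,x_W,x_N,x_E,x_S$. Join the center to the four sides, and add the edges $SW$, $WN$, and $NE$. Let $\Gamma$ be the resulting graph. We set the variables on the top border to zero and impose, in each cell,

$$x_C=x_W+x_N,\qquad x_E=x_C+x_N,\qquad x_S=x_C+(1+M_{ij})\,x_W.$$

Each equation involves pairwise adjacent vertices. Together they give $x_E=x_W$ and $x_S=x_N+M_{ij}x_W$. There is thus exactly one solution for each vector $u$ on the left border, and it shows $uM$ on the bottom border. By Lemma 9, $B_2(\Gamma)\ge2^r$.

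The graph $\Gamma$ is a subgraph of a $(2r+1)\times(10r+1)$ grid with at most one diagonal added in each face. Such a graph is a minor of the grid with sides three times as long. Indeed, we represent each vertex by a $3\times3$ block. Four block corners meet in each face, and we realize its diagonal by transferring to one of its ends a corner that belongs to neither end. So $\Gamma$ is a minor of the $33r\times33r$ grid.

By Proposition 3, a graph with a $g\times g$ grid minor therefore has $\log_2B_2(G)\ge\max\{1,\lfloor g/33\rfloor\}$. By (3), $B_k(G)\ge B_2(G)^{\lfloor\log_2k\rfloor}=k^{\Omega(g)}$. A graph with no $H$ minor has a grid minor with $g=\Omega_H(t)$ [9]. Every graph has one with $g=\Omega(t^\alpha)$, for an absolute constant $\alpha>0$ [7]. □
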